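\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vnu}{\vec{\nu}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{center}
{\LARGE\bf Optimal partitions for semi-discrete costs:\\[4pt] an elementary proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Wolansky's theorem on optimal strong
partitions for a semi-discrete cost, and of the duality theorem on which it
rests. The tools are bounded convergence, the extreme value theorem in $\R^m$,
and the point of a polytope nearest to the origin. One clause of the original
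statement, the uniqueness of the optimal {\it plan}, is false. We replace it by
a description of all optimal plans and prove every other assertion, on arbitrary
probability spaces.
\end{abstract}

\section{Introduction}
The problem of Monge \cite{Mo} and Kantorovich \cite{Ka} asks for the cheapest
way of moving one probability measure onto another. When the target is a finite
set, solving it amounts to dividing the source into cells, and the best division
is obtained by attaching a suitable price to each target point \cite{AHA}.

Wolansky \cite{W} studied a two-sided version of this problem. Neither measure
needs to be discrete, but all the mass must pass through finitely many centers,
and the load of each center is part of the unknown. The main theorem of that
paper \cite[Theorem 3.1]{W} says that one price vector determines the optimal
loads and the optimal cells. Our purpose is to prove it from first principles.

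\subsection{From semi-discrete costs to partitions}
Let $Z_m=\{z_1,\ldots,z_m\}$ be the centers. Write $a_i(x):=c^{(1)}(x,z_i)$ for
the cost of going from $x\in X$ to $z_i$, and $b_i(y):=c^{(2)}(z_i,y)$ for the
cost of going on to $y\in Y$. For probability measures $\mu$ on $X$ and $\nu$ on
$Y$, the semi-discrete transport problem is
$$ c^{Z_m}(x,y):=\min_i\,[a_i(x)+b_i(y)] \ , \qquad
c^{Z_m}(\mu,\nu):=\inf_{\pi}\int_{X\times Y}c^{Z_m}\,d\pi \ , $$
where $\pi$ runs over the {\it plans}, that is, the measures on $X\times Y$ with
marginals $\mu$ and $\nu$. The dual problem is to maximize, over prices
$p\in\R^m$,
\begin{equation}\label{Xi}
\Xi(p):=\int_X\min_i\,(a_i+p_i)\,d\mu+\int_Y\min_i\,(b_i-p_i)\,d\nu \ .
\end{equation}
Theorem 2.1 of \cite{W} equates the two values. Theorem 3.1 of \cite{W} assumes
that ties between centers are negligible on at least one side. It asserts that
$\Xi$ has a maximizer, that the optimal loads are unique, and that on this side
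the optimal partition sends each point to its cheapest center. If ties are
negligible on both sides, it also gives an explicit optimal plan.

We prove all of these assertions. The original statement says, in addition, that
the explicit plan is the only optimal one. This fails whenever its hypotheses
hold (Proposition \ref{notunique}). The correct statement is Theorem
\ref{strong}-(iii).

\subsection{The method}
The proof in \cite{W} fixes the loads, solves a transport problem on each side,
and then optimizes the loads by convex duality. We never solve a problem with
prescribed loads. We maximize $\Xi$ directly, which is easy since $\Xi$ tends to
$-\infty$ as the prices spread apart. At the maximizer every point chooses a
cheapest center, and the only issue is to break ties so that each center ships
as much as it receives. Each ordering of the centers gives a rule for breaking
ties, and we take the mixture of these rules whose imbalance is smallest. A
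nonzero imbalance would be a direction in which $\Xi$ increases, so the
imbalance is zero. Duality, existence and uniqueness all follow from this.

\subsection{Structure of the paper}
Section \ref{secopt} constructs the balanced partition and deduces duality
(Theorem \ref{dual}). Section \ref{secstrong} proves the main result (Theorem
\ref{strong}). Section \ref{secuniq} shows that neither the plan nor, in
general, the price vector is unique. Section \ref{compare} compares the argument
with earlier ones and credits the ideas it borrows. No result from the
references is used in the proofs.

\subsection{Notations and standing assumptions}
\begin{enumerate}
\item $(X,\mu)$ and $(Y,\nu)$ are probability spaces. No topology is needed.
The restriction of $\mu$ to $A$ is denoted by $\mu\lfloor A$.
\item $\Sigma_m:=\{r\in\R^m;\ r_i\geq 0,\ \sum_i r_i=1\}$.
\item The functions $a_i:X\to\R$ and $b_i:Y\to\R$ are measurable. For
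$p\in\R^m$,
\begin{align*}
u_p&:=\min_i\,(a_i+p_i)\ , & \Xi_\mu(p)&:=\int_X u_p\,d\mu\ , &
A_i(p)&:=\{a_i+p_i=u_p\}\ ,\\
v_p&:=\min_i\,(b_i+p_i)\ , & \Xi_\nu(p)&:=\int_Y v_p\,d\nu\ , &
B_i(p)&:=\{b_i+p_i=v_p\}\ .
\end{align*}
Thus (\ref{Xi}) reads $\Xi(p)=\Xi_\mu(p)+\Xi_\nu(-p)$. The cells $A_i(p)$ cover
$X$ and the cells $B_i(p)$ cover $Y$, possibly with overlaps.
\item We assume $u_0\in L^1(\mu)$ and $v_0\in L^1(\nu)$. Since $|u_p-u_q|$ and
$|v_p-v_q|$ are at most $\|p-q\|_\infty$, this says exactly that $\Xi_\mu$ and
$\Xi_\nu$ are finite, as they are taken to be in \cite{W}. They are then
continuous, and all cost integrals below are well defined in $(-\infty,\infty]$.
\end{enumerate}

\section{Optimal partitions}\label{secopt}

\begin{defi}
A {\it partition} of $\mu$ with {\it loads} $r\in\Sigma_m$ is a family
$\vmu=(\mu_1,\ldots,\mu_m)$ of nonnegative measures with $\sum_i\mu_i=\mu$ and
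$\mu_i(X)=r_i$. A pair $(\vmu,\vnu)$ of partitions of $\mu$ and $\nu$ is
{\it balanced} if both have the same loads. Its cost is
$$ C(\vmu,\vnu):=\sum_i\int_X a_i\,d\mu_i+\sum_i\int_Y b_i\,d\nu_i \ . $$
An {\it optimal pair} is a minimizer of $C$ among the balanced pairs.
\end{defi}

\begin{lemma}\label{exist}
$\Xi$ attains its maximum on $\R^m$.
\end{lemma}
\begin{proof}
Adding a constant to all the $p_i$ does not change $\Xi$. So assume
$\min_i p_i=p_k=0$, and let $t:=\max_i p_i=p_j$. Put
$\omega_a:=\max_i a_i-u_0$ and $\omega_b:=\max_i b_i-v_0$. Then
\begin{align*}
u_p&\leq\min(a_k,\,u_0+t)\leq u_0+\min(\omega_a,t)\ ,\\
v_{-p}&\leq\min(b_j-t,\,v_0)\leq v_0-t+\min(\omega_b,t)\ ,
\end{align*}
and therefore
$$ \Xi(p)\leq\Xi(0)-t+\int_X\min(\omega_a,t)\,d\mu+\int_Y\min(\omega_b,t)\,d\nu\ . $$
Both integrals are $o(t)$ as $t\to\infty$, by bounded convergence. Hence
$\Xi(p)<\Xi(0)$ once $t$ exceeds some $T$, and a maximizer of $\Xi$ on the cube
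$[0,T]^m$ is a global one.
\end{proof}

From now on $p^*$ is {\it any} maximizer of $\Xi$, and
$$ A_i:=A_i(p^*)\ ,\qquad B_i:=B_i(-p^*)\ . $$
We call a pair $(\vmu,\vnu)$ {\it adapted} if each $\mu_i$ is concentrated on
$A_i$ and each $\nu_i$ on $B_i$.

Let $\sigma$ be an ordering of $\{1,\ldots,m\}$. Assign $x$ to the {\it first}
index $i$ for which $x\in A_i$, and $y$ to the {\it last} index $i$ for which
$y\in B_i$. This divides $X$ into disjoint measurable sets
$A_i^\sigma\subset A_i$, and $Y$ into disjoint measurable sets
$B_i^\sigma\subset B_i$. Define $\alpha^\sigma,\beta^\sigma\in\Sigma_m$ by
$$ \alpha_i^\sigma:=\mu(A_i^\sigma)\ ,\qquad \beta_i^\sigma:=\nu(B_i^\sigma)\ . $$

\begin{lemma}\label{deriv}
Let $h\in\R^m$, and let $\sigma$ list the indices in nondecreasing order of
$h_i$. Then, as $t\downarrow 0$,
\begin{align*}
\Xi_\mu(p^*+th)&=\Xi_\mu(p^*)+t\,h\cdot\alpha^\sigma+o(t)\ ,\\
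\Xi_\nu(-p^*-th)&=\Xi_\nu(-p^*)-t\,h\cdot\beta^\sigma+o(t)\ .
\end{align*}
\end{lemma}
\begin{proof}
Fix $x\in A_i^\sigma$. For small $t>0$, the minimum defining $u_{p^*+th}(x)$ can
be attained only at indices $j$ with $x\in A_j$. Among these, $i$ has the
smallest $h_j$. So $u_{p^*+th}(x)=u_{p^*}(x)+th_i$ for small $t$. In the same
way, for fixed $y\in B_i^\sigma$ we have $v_{-p^*-th}(y)=v_{-p^*}(y)-th_i$ for
small $t$. All difference quotients are bounded by $\|h\|_\infty$, so bounded
convergence applies.
\end{proof}

\begin{lemma}\label{balance}
There exists a pair $(\vmu^*,\vnu^*)$ which is both adapted and balanced.
\end{lemma}
\begin{proof}
Let $K$ be the convex hull of the finitely many vectors
$\alpha^\sigma-\beta^\sigma$, and let
$$ h=\sum_\sigma\lambda_\sigma(\alpha^\sigma-\beta^\sigma)\ ,\qquad
\lambda_\sigma\geq 0\ ,\quad \sum_\sigma\lambda_\sigma=1\ , $$
be the point of $K$ of least Euclidean norm. For $k\in K$ the function
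$s\mapsto|h+s(k-h)|^2$ on $[0,1]$ is minimal at $s=0$, so $|h|^2\leq h\cdot k$.
Let $\tau$ be an ordering which sorts $h$. By Lemma \ref{deriv} and the
maximality of $p^*$,
$$ |h|^2\leq h\cdot(\alpha^\tau-\beta^\tau)
=\lim_{t\downarrow 0}\frac{\Xi(p^*+th)-\Xi(p^*)}{t}\leq 0\ . $$
Thus $h=0$. This says that the adapted pair
$$ \mu_i^*:=\sum_\sigma\lambda_\sigma\,\mu\lfloor A_i^\sigma\ ,\qquad
\nu_i^*:=\sum_\sigma\lambda_\sigma\,\nu\lfloor B_i^\sigma $$
is balanced.
\end{proof}

Let $r^*$ be the loads of this pair. In \cite{W} the optimal loads are defined
as the minimizers over $\Sigma_m$ of
\begin{equation}\label{Phi}
\Phi(r):=\sup_{p\in\R^m}\,[\Xi_\mu(p)-p\cdot r]+\sup_{q\in\R^m}\,[\Xi_\nu(q)-q\cdot r]\ ,
\end{equation}
which is written there as a sum of two Legendre transforms.

\begin{theorem}\label{dual}
We have
$$ c^{Z_m}(\mu,\nu)=\max_{\R^m}\Xi=\min_{\Sigma_m}\Phi=\Phi(r^*)
=\min_{(\vmu,\vnu)\ {\rm balanced}}C(\vmu,\vnu)\ . $$
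A balanced pair is optimal iff it is adapted. A plan is optimal iff it is
concentrated on $\Gamma:=\bigcup_i A_i\times B_i$. One such plan is
\begin{equation}\label{plan}
\pi^*:=\sum_{i;\ r_i^*>0}\frac{\mu_i^*\otimes\nu_i^*}{r_i^*}\ .
\end{equation}
\end{theorem}
\begin{proof}
Let $(\vmu,\vnu)$ be balanced, with loads $r$. Integrate $u_p-p_i\leq a_i$
against $\mu_i$ and $v_q-q_i\leq b_i$ against $\nu_i$, and sum over $i$:
\begin{equation}\label{weak}
\Xi_\mu(p)-p\cdot r\leq\sum_i\int_X a_i\,d\mu_i\ ,\qquad
\Xi_\nu(q)-q\cdot r\leq\sum_i\int_Y b_i\,d\nu_i\ .
\end{equation}
For $(p,q)=(p^*,-p^*)$ the two left sides add up to $\Xi(p^*)$, whatever $r$ is,
and both inequalities are equalities iff the pair is adapted. Hence
$$ \Xi(p^*)\leq\Phi(r)\leq C(\vmu,\vnu)\ , $$
where the first inequality holds for every $r\in\Sigma_m$, and the two ends are
equal iff the pair is adapted. With Lemma \ref{balance}, this proves the claims
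on $\Phi$ and $C$.

As for plans, the function
$$ c^{Z_m}(x,y)-u_{p^*}(x)-v_{-p^*}(y)
=\min_i\Big[\big(a_i+p_i^*-u_{p^*}\big)(x)+\big(b_i-p_i^*-v_{-p^*}\big)(y)\Big] $$
is nonnegative and vanishes exactly on $\Gamma$. So every plan $\pi$ satisfies
$\int c^{Z_m}d\pi\geq\Xi(p^*)$, with equality iff $\pi(\Gamma)=1$. The measure
$\pi^*$ has marginals $\sum_i\mu_i^*=\mu$ and $\sum_i\nu_i^*=\nu$, and it is
concentrated on $\Gamma$. Thus equality is attained.
\end{proof}

\section{Strong partitions}\label{secstrong}

\begin{defi}
A partition $\vmu$ of $\mu$ is {\it strong} if $\mu_i=\mu\lfloor E_i$ for
measurable sets $E_i$ with $\mu(E_i\cap E_j)=0$ for $i\neq j$. We then say that
$\{E_i\}$ {\it induces} it.
\end{defi}

\begin{assumption}\label{ass}\
\begin{description}
\item{a)} $\mu(\{a_i-a_j=s\})=0$ for all $i\neq j$ and all $s\in\R$.
\item{b)} $\nu(\{b_i-b_j=s\})=0$ for all $i\neq j$ and all $s\in\R$.
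\end{description}
\end{assumption}

This is Assumption 3.1 of \cite{W} without its explicit requirement that the
measures be atomless, which the proof does not use.

\begin{theorem}\label{strong}
The function $\Xi$ has a maximizer. For any maximizer $p^*$, with cells
$A_i=A_i(p^*)$ and $B_i=B_i(-p^*)$, the following hold.
\begin{description}
\item{i)} Under either (a) or (b) of Assumption \ref{ass}, $\Phi$ has a unique
minimizer $r^*$ in $\Sigma_m$.
\item{ii)} Under (a), $\{A_i\}$ induces a strong partition of $\mu$ with loads
$r^*$, and this is the partition of $\mu$ in every optimal pair. Under (b), the
same holds for $\{B_i\}$ and $\nu$.
\item{iii)} Under both (a) and (b), $\mu(A_i)=\nu(B_i)=r_i^*$, and
$\{A_i\},\{B_i\}$ induce the unique optimal pair. The optimal plans for
$c^{Z_m}(\mu,\nu)$ are exactly the sums $\sum_i\pi_i$, where $\pi_i\geq 0$ has
marginals $\mu\lfloor A_i$ and $\nu\lfloor B_i$. In particular
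$$ \pi^*(dx\,dy)=\sum_{i;\ r_i^*>0}\frac{1}{r_i^*}\,
{\bf 1}_{A_i}(x){\bf 1}_{B_i}(y)\,\mu(dx)\nu(dy) $$
is optimal, and it is the only optimal plan for which every $\pi_i$ is a product
measure.
\end{description}
\end{theorem}
\begin{proof}
A maximizer exists by Lemma \ref{exist}, and $r^*$ minimizes $\Phi$ by Theorem
\ref{dual}.

Assume (a). For $i\neq j$ the set $A_i\cap A_j$ is contained in
$\{a_i-a_j=p_j^*-p_i^*\}$, so it is $\mu$-null. An optimal pair $(\vmu,\vnu)$ is
adapted, hence $\mu_j(A_i)=0$ for $j\neq i$ and
$$ \mu\lfloor A_i=\sum_j\mu_j\lfloor A_i=\mu_i\ . $$
Applied to $(\vmu^*,\vnu^*)$, this gives $\mu(A_i)=r_i^*$, and (ii) follows.
Since the overlaps are null, we also have $\alpha^\sigma=r^*$ for every $\sigma$.

Now let $r$ be any minimizer of $\Phi$. By Theorem \ref{dual},
$$ \Phi(r)=\Xi(p^*)=[\Xi_\mu(p^*)-p^*\cdot r]+[\Xi_\nu(-p^*)+p^*\cdot r]\ . $$
Each bracket is at most the corresponding supremum in (\ref{Phi}), so it equals
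that supremum. Thus $p^*$ maximizes $\Xi_\mu(p)-p\cdot r$, and Lemma \ref{deriv}
gives $h\cdot(r^*-r)\leq 0$ for all $h$. Taking $h=r^*-r$ proves (i).

Case (b) follows by exchanging $(\mu,a_i,p^*)$ with $(\nu,b_i,-p^*)$.

Finally, assume both (a) and (b). The first sentence of (iii) follows from (ii).
Any sum $\sum_i\pi_i$ as in (iii) is a plan concentrated on $\Gamma$, so it is
optimal. Conversely, let $\pi$ be optimal and put
$\pi_i:=\pi\lfloor(A_i\times B_i)$. These blocks carry $\pi$ and their overlaps
are $\pi$-null, so $\pi=\sum_i\pi_i$. The marginals of the $\pi_i$ form a
balanced adapted pair, so by (ii) they are $\mu\lfloor A_i$ and
$\nu\lfloor B_i$. The formula for $\pi^*$ is (\ref{plan}), and the last claim
holds because a finite product measure is determined by its marginals.
\end{proof}

\begin{remark}
One may prefer to define the optimal loads as the minimizers of $\Psi(r)$, the
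infimum of $C$ over the balanced pairs with loads $r$. The proof of Theorem
\ref{dual} shows that $\Psi\geq\Phi$, with equality at $r^*$. So (i) holds for
$\Psi$ as well.
\end{remark}

\section{The limits of uniqueness}\label{secuniq}
On a block $A_i\times B_i$ the cost is $a_i(x)+b_i(y)$, so it does not matter
how the two cells are coupled. For this reason the uniqueness of the optimal
plan, stated in \cite[Theorem 3.1]{W} and again in \cite[Section 10.3]{Wbook},
does not hold.

\begin{proposition}\label{notunique}
Let $\mu,\nu$ be atomless and satisfy both parts of Assumption \ref{ass}. Then
$\pi^*$ is not the only optimal plan.
\end{proposition}
\begin{proof}
Choose $i$ with $r_i^*>0$, and sets $E\subset A_i$, $F\subset B_i$ with
$\mu(E),\nu(F)\in(0,r_i^*)$. The functions
$$ f:={\bf 1}_E-\frac{\mu(E)}{r_i^*}{\bf 1}_{A_i}\ ,\qquad
g:={\bf 1}_F-\frac{\nu(F)}{r_i^*}{\bf 1}_{B_i} $$
have integral zero, are bounded by $1$ in absolute value, and do not vanish
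almost everywhere. On $A_i\times B_i$ the density of $\pi^*$ with respect to
$\mu\otimes\nu$ is $1/r_i^*\geq 1$. Hence $\pi^*+(f\mu)\otimes(g\nu)$ is a plan
different from $\pi^*$. It is concentrated on $\Gamma$, so it is optimal.
\end{proof}

\begin{remark}
The maximizer need not be unique up to an additive constant either. (This is
claimed in the proof of \cite[Theorem 3.1]{W}, though not in its statement.)
Let $\mu=\nu$ be uniform on $[-2,-1]\cup[1,2]$, let $m=2$, and take $a_1=b_1=0$,
$a_2(x)=b_2(x)=x$. Assumption \ref{ass} holds, and $\Xi(0,s)=-3/2$ for all
$|s|\leq 1$. Since $\Xi$ is concave and invariant under adding constants, all
these points are maximizers.
\end{remark}

\section{Comparison with other proofs}\label{compare}
The proof in \cite{W} obtains duality from the weak-$*$ compactness of the set
of partitions, the Kantorovich duality theorem and the Fenchel--Rockafellar
theorem. An alternative given there exchanges an infimum over measures with a
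supremum. For strong partitions it then imports a $C^1$ regularity lemma from
\cite{Wgen}, bounds maximizing sequences for each fixed load vector, treats the
boundary of $\Sigma_m$ separately, and proves that a Legendre transform is
strictly convex. Lemmas \ref{exist}--\ref{balance} and the first order condition
$h\cdot(r^*-r)\leq 0$ replace all of these steps. The dual function, the cells
and the plan (\ref{plan}) are taken from \cite{W}.

Other routes to closely related statements also rest on general theory. Bansil
and Kitagawa \cite{BK} study transport to finitely many sites with a convex fee
on the loads. Taking the second term of (\ref{Phi}) as the fee gives a version
of case (a), for twisted costs on compact Euclidean sets. Their proof uses
Prokhorov's theorem, the two duality theorems above and a generalized Brenier
theorem. In economic terms, Lemma \ref{balance} says that the prices $p^*$ clear
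a market. Such equilibria are known to exist for hedonic markets with general
sets of goods \cite{CMN,Ek}; see also \cite{AWW}. A self-contained proof of
Kantorovich duality, by finite linear programming and a passage to the limit, is
given in \cite{MT}. One could also deduce Lemma \ref{balance} from the theorem
on the subdifferential of a convex integral, but that theorem contains the
difficulty which the orderings resolve here.

The closest elementary arguments are those for a single measure with prescribed
loads and negligible ties. Maximizing a concave function of the prices and
verifying optimality by (\ref{weak}) is the method of Aurenhammer, Hoffmann and
Aronov \cite{AHA}; see also \cite{HS}, and \cite{Ga} for the same strategy in
the continuous case. When both (a) and (b) hold, the polytope $K$ is a point,
and our existence proof reduces to this method applied to $\Xi$. Gei\ss, Klein,
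Penninger and Rote \cite{GKPR} minimize a squared imbalance, as we do. They
minimize it over the prices, which requires a quantitative descent argument. We
keep the prices fixed and minimize over mixtures of orderings, where one inner
product suffices. The arguments of \cite{AHA,GKPR,HS} for continuous measures do
not cover ties of positive mass, which Theorem \ref{strong} allows on one side
and Theorem \ref{dual} on both.

The devices behind Lemma \ref{balance} are classical too. The nearest point
argument is the usual proof of Gordan's alternative, and of the fact that the
supergradient of least norm is a direction of ascent. Optimizing a linear
function by sorting its coefficients is Edmonds' greedy algorithm \cite{Ed}.
Mixtures of priority rules are familiar in auction theory \cite{Bo,CDW}. What we
add is their combination into one short proof of the two-sided theorem, and the
correction of its uniqueness clause.

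\end{document}
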